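# The Price of Learning from Private Data under Adverse Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer who pays sellers for their differential privacy loss can learn almost for free in a large market, by trading only with those who value privacy least. This requires privacy sensitivities to be independent of the data. We determine what learning costs when they are not. Suppose the cheap sellers underrepresent no record by more than a factor $e^K$. For logistic regression, and for convex Lipschitz learning in general, the optimal excess loss in dimension $d$ at budget $B$ is $\min\{1,\ d/B,\ \sqrt{dK}/B,\ \sqrt{K/B}\}$, up to a factor $O(\sqrt{1+\ln B})$. If the selection rule is known to lie in a list of size $e^k$, then $\min\{d,k\}$ replaces $d$. Two posted prices attain the bound. The main step is a general theorem: given a biased sample, any adaptive sequence of averages with Gaussian noise can be made purely differentially private, at an overhead that depends on neither the dimension nor the number of rounds.

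## I. Introduction

Machine learning models are trained on records whose owners expect both protection and compensation. A data market provides the two together. Seller $i$ receives a differential privacy guarantee $\epsilon_i$ and is paid for the cost $c_i\epsilon_i$, where the sensitivity $c_i$ is known only to her. Anjarlekar, Etesami and Srikant [1], building on [2], designed such a market for logistic regression. With $m$ sellers, their bound on excess risk plus payments is $O(m^{-1/4})$. The price vanishes because the mechanism trades only with sellers of sensitivity $O(m^{-1/2})$.

This works if those sellers are representative, and often they are not. A patient who has a disease is likely to ask more for her record than a healthy one, so a model trained on the cheapest records describes the wrong population. Ghosh and Roth [3] raised this problem of adverse selection, and [1] leaves it open. One remedy is to pay a random sample of sellers the highest price. With budget $B$, the best purely private learner then has excess loss of order $d/B$ in dimension $d$ [4].

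We show that the cheap sellers remain valuable even when their bias is large and unknown. It is enough that every record has some chance of belonging to one of them. Their data then reduces the amount of privacy that must be bought from everyone else. When the bias is bounded by a constant factor, the budget needed for excess loss $\alpha$ falls from $d/\alpha$ to
$$\tilde\Theta\big(\min\{\sqrt d/\alpha,\ 1/\alpha^2\}\big).$$
Every seller keeps a pure differential privacy guarantee. Without the biased sample, a $\sqrt d$ rate is impossible under pure privacy [4], [5].

### A. Contributions and Organization

- In Section II, we use a biased reference distribution to convert adaptive Gaussian algorithms into purely private ones with nearly the same output distribution (Theorem II.4).
- In Section IV, we give a truthful online mechanism for convex learning under adverse selection (Theorem IV.1). We prove a nearly matching lower bound for logistic regression, valid for every market size (Theorem IV.2). If sensitivities depend only on the label, the price does not depend on the dimension (Corollary IV.3).
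- In Section V, we extend the mechanism to noisy gradient descent on non-convex models.

Section III states the market model. All proofs are in Section VII. The results concern payments and accuracy, and we do not claim that the mechanism runs in polynomial time.

### B. Related Work

**Mechanism Design with Correlated Sensitivities:** The impossibility results of [3], [6] concern unbounded sensitivities whose disclosure must itself be compensated. Our sensitivities are bounded. Fleischer and Lyu [7] assume that the buyer knows the distribution of the sensitivity given the record. Ligett and Roth [8] run a survey with take-it-or-leave-it offers. Chaudhuri and Courtade [9] estimate means and frequencies under fixed privacy demands that are correlated with the data. These works do not determine the price of learning a model.

**Private Learning with Public Data:** Cheap sellers play the role of public data from a shifted distribution. If the public sample has the same distribution as the private one, worst-case convex rates are essentially those of discarding the private sample or treating all data as private [10], [11]. Block et al. [12] use the same bounded density ratio as we do. They obtain oracle-efficient learners whose guarantees depend on the complexity of the function class. One of our gradient estimates is a form of private multiplicative weights [13], which was applied to convex losses in [14] and initialized with public data in [15].

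**Pure versus Approximate Privacy:** For non-adaptive linear queries, the gap between the two notions is polylogarithmic in the number of queries and the size of the record space [16]. Purification by post-processing [17] pays for the dimension of the output. Distance-penalized envelopes of densities appear in [18]. As we recall it, the preprint [19] applies such an envelope to multiplicative-weights transcripts, for query release on a finite record space. Our overhead depends only on the selection bias and the precision, and not on the record space. Its proof uses an adaptive form of the McMullen–Vitale inequality for the Wills functional [20], [21], whose interpretation as a maximized likelihood is developed in [22].

## II. Learning with a Biased Sample while Ensuring Pure Differential Privacy

Records lie in a finite set $\mathcal Z$. We write $\mu[f]$ for the mean of $f$ under $\mu$, and identify a dataset $D\in\mathcal Z^n$ with its empirical distribution. We write $h(D,D')$ for the fraction of positions at which two datasets differ. All norms are Euclidean.

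### A. Differential Privacy

**Definition II.1.** An algorithm is $(\epsilon_i)_i$-differentially private if changing record $i$ changes the probability of every output event by a factor of at most $e^{\epsilon_i}$. If all $\epsilon_i$ equal $\epsilon$, we call it $\epsilon$-DP.

### B. Purifying Gaussian Algorithms

Let $\Phi$ be a finite set of maps from $\mathcal Z$ to the unit ball of $\mathbb R^d$. A *Gaussian algorithm* runs for $T$ rounds. In round $t$ it chooses $\phi_t\in\Phi$ as a measurable function of the earlier answers, and receives
$$a_t=D[\phi_t]+\sigma g_t,\qquad g_t\sim N(0,I_d)\ \text{independently}.$$
Its output is a function of the transcript $a=(a_1,\dots,a_T)$, whose density we denote by $q(a\mid D)$. Its *precision* is $\eta=\sqrt T/\sigma$, and we assume $\eta\ge1$. Such an algorithm satisfies Gaussian differential privacy with parameter $2\eta/n$ [23]. In general it is not $\epsilon$-DP for any finite $\epsilon$.

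Fix a reference distribution $\hat Q$ on $\mathcal Z$, a number $K\ge1$ and $\delta\in(0,1/2]$. Set
$$\lambda=\sqrt{2\ln(4e^K\eta/\delta)},\qquad \tau=\frac{\delta}{4\eta\sqrt{dT}}.\tag{1}$$
Let $\mathcal A$ consist of all sets $\{z:\sum_{t=1}^T\langle\phi_t(z),v_t\rangle>u\}$ with $\phi_t\in\Phi$, $v_t\in\mathbb R^d$ and $u\in\mathbb R$. Halfspaces in $\mathbb R^{dT}$ have VC dimension $dT+1$, so Sauer's lemma gives
$$\ln|\mathcal A|\le T\ln|\Phi|+(dT+1)\ln(|\mathcal Z|+1).\tag{2}$$

**Definition II.2.** A dataset $D\in\mathcal Z^n$ is *plausible* if $D(A)\le e^K\hat Q(A)+\tau$ for all $A\in\mathcal A$. The set of plausible datasets is $\mathcal D$.

> **Algorithm 1: Purification**
>
> **Given:** a dataset $D$, a number $b>0$, and a filter $\chi(a,D')\in\{0,1\}$.
>
> 1. Define $\displaystyle \bar q(a\mid D)=\max_{D'\in\mathcal D}\ e^{-b\,h(D,D')}\,q(a\mid D')\,\chi(a,D')$.
> 2. Sample a transcript with density proportional to $\bar q(\cdot\mid D)$. If $\mathcal D$ is empty or $\bar q$ has integral zero, return a fixed transcript.

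Privacy will follow from the triangle inequality. The difficulty is that the maximum ranges over exponentially many datasets, so $\bar q$ could have most of its mass far from $q(\cdot\mid D)$. The next lemma rules this out.

**Lemma II.3.** For every plausible $D$ and every $u\ge0$,
$$\int\max_{D'\in\mathcal D:\ h(D,D')\le u}q(a\mid D')\,da\ \le\ \exp(\delta+2\eta\lambda u).$$

**Theorem II.4.** Algorithm 1 is $(2b/n)$-DP on all of $\mathcal Z^n$. Suppose in addition that $b\ge2\eta\lambda/\delta$ and that $D$ is plausible.

(a) If $\chi\equiv1$, the output is within total variation distance $2\delta$ of $q(\cdot\mid D)$.

(b) Let $R\ge0$ satisfy $|R(a,D')-R(a,D'')|\le4h(D',D'')$ for all $a,D',D''$. Let $\alpha>0$ and $\chi(a,D')=\mathbb I\{R(a,D')\le2\alpha\}$. If $\int R(a,D)q(a\mid D)\,da\le\alpha$, then the output satisfies $\mathbb E R(a,D)\le2\alpha+53/b$. ∎

For constant $\delta$, pure privacy therefore costs only $O(\sqrt{K+\ln\eta})$ times as much as Gaussian privacy.

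## III. Mechanism Design Problem

We use the market of [1], without independence between records and sensitivities.

- There are $m$ sellers. The pairs $(c_i,z_i)\in[0,1]\times\mathcal Z$ are iid from an unknown joint distribution. The marginal distribution of the record is $P$.
- As in [1], cheap sellers exist: $\mathbb P(c\le p)\ge f_0p$ for all $p\in[0,1]$ and some $f_0\in(0,1]$.
- Sellers can misreport their sensitivities but not their records.
- From the reports, the buyer fixes privacy levels $\epsilon_i$ and payments $t_i$. It then receives the records and publishes a model $\hat w$. Given the reports, $\hat w$ must be $(\epsilon_i)_i$-differentially private.
- The cost of seller $i$ is $c_i\epsilon_i-t_i$. The mechanism is *incentive compatible* (IC) if a truthful report always minimizes this cost. It is *individually rational* (IR) if the cost of a truthful report is at most zero.

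### A. Buyer's Objective

Models lie in the unit ball $W\subset\mathbb R^d$. The loss $\ell(w;z)$ is convex and 1-Lipschitz in $w$. The main example is the logistic loss $\ln(1+e^{-y\langle w,x\rangle})$, with $z=(x,y)$ and $\|x\|\le1$. Let
$$L_\mu(w)=\mu[\ell(w;\cdot)],\qquad R_\mu(w)=L_\mu(w)-\min_W L_\mu .$$
The buyer minimizes the excess loss $\mathbb E R_P(\hat w)$, subject to IC, IR and a budget $\mathbb E\sum_it_i\le B$, where $B\ge1$.

### B. Adverse Selection

Let $Q_p$ be the distribution of the record given $c\le p$. Then $P=r_pQ_p$, where
$$r_p(z)=\frac{\mathbb P(c\le p)}{\mathbb P(c\le p\mid z)}$$
on the support of $P$. The setting of [1] is $r_p\equiv1$. The buyer does not know $r_p$.

**Assumption III.1 (strength of selection).** For a known $K\ge1$, we have $r_p\le e^K$ for all $0<p\le1/2$.

The second assumption is optional. We set $k=\infty$ when it is not made.

**Assumption III.2 (complexity of selection).** The buyer knows a list $\mathcal S$ of at most $e^k$ functions $\mathcal Z\to[0,e^K]$, where $k\ge1$. For each $0<p\le1/2$, some $r\in\mathcal S$ satisfies $Q_p[\,|r-r_p|\,]\le1/B$.

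## IV. Solving the Mechanism Design Problem

The mechanism first buys an accurate picture of the cheap sellers. It then buys a small amount of privacy from a representative sample, and uses the first purchase as the reference distribution in Algorithm 1. The remaining parameters are fixed in Section VII-D.

> **Algorithm 2: Mechanism Design**
>
> **Step 1:** Offer the first $\lceil m/2\rceil$ sellers the level $\epsilon_i=1$ for the payment $p=1/(2n_0)$, until $n_0$ of them have accepted. If fewer accept, pad with a fixed record. From these $n_0$ records, compute a 1-DP synthetic distribution $\hat Q$.
>
> **Step 2:** Offer each of the other $n=\lfloor m/2\rfloor$ sellers the level $B/(2n)$ for the payment $B/(2n)$. All accept. Call their records $D$.
>
> **Step 3:** Let $b=B/24$. Compute five candidate models from $D$, each at level $2b/n$:
>
> 1. the exponential mechanism on $W$;
> 2. the exponential mechanism on a set containing one minimizer of $\hat Q[r\,\ell(w;\cdot)]$ for each $r\in\mathcal S$;
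> 3. Algorithm 1 applied to noisy gradient descent;
> 4. Algorithm 1 applied to gradient descent with gradients forecast from $\mathcal S$;
> 5. Algorithm 1 applied to gradient descent with gradients forecast by reweighting $\hat Q$.
>
> If $k\ge d$, ignore the list and omit candidates 2 and 4.
>
> **Step 4:** Select a candidate by the exponential mechanism at level $2b/n$, and publish it.

### A. Discussion

- The mechanism is online. Each seller is paid on arrival, before her record is seen.
- The model also protects the sensitivities. Step 2 ignores them. In Step 1, changing one seller's entire pair $(c_i,z_i)$ replaces at most one element of the multiset of $n_0$ records.
- Privacy, IC and IR do not rely on Assumptions III.1 and III.2. If these assumptions fail, candidate 1 still guarantees excess loss $O(d/B)$.

### B. Performance Analysis

Define
$$d_*=\min\{d,k,B\},\qquad \Lambda=K+\ln B .$$

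**Theorem IV.1.** Algorithm 2 is IC and IR, and it never pays more than $B$. Suppose Assumption III.1 holds, together with Assumption III.2 if $k<\infty$. If $m\ge\mathrm{poly}(B,d,e^K,\ln|\mathcal Z|,1/f_0)$, then for an absolute constant $C$,
$$\mathbb E R_P(\hat w)\le C\,\frac{\sqrt{d_*\min\{d_*,\Lambda\}}}{B}.$$
∎

**Theorem IV.2.** For all $d,k,K,B\ge1$, there are a record space and a list for logistic regression with the following property. For every $m$ and every IR mechanism with budget $B$, some joint distribution with uniform sensitivities satisfies both assumptions and has
$$\mathbb E R_P(\hat w)\ge \frac1C\,\frac{\sqrt{d_*\min\{d_*,K\}}}{B}.$$
This holds even if the buyer observes all the sensitivities. For a linear loss, the bound holds with $K+\ln(B/d_*)$ in place of $K$. ∎

The two theorems differ by a factor $O(\sqrt{1+(\ln B)/K})$. For logistic regression they match up to a constant when $K\ge\min\{d_*,\ln B\}$. Over the class of convex losses they also match up to a constant when $B\ge\min\{d,k\}^2$, so the logarithm cannot be removed in general.

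The objective in [1] adds $\gamma$ times the payments to the loss. Minimizing over $B$ shows that, for $\gamma\le1$ and without a list, the optimal excess loss plus weighted payments in a large market is
$$\min\{1,\ (\gamma d)^{1/2},\ \gamma^{1/2}(dK)^{1/4},\ (\gamma K)^{1/3}\},$$
up to factors logarithmic in $1/\gamma$. In particular, it does not vanish as $m\to\infty$. Classification on separable data is an exception, since a classifier with error $\alpha$ under $Q_p$ has error at most $e^K\alpha$ under $P$.

**Corollary IV.3.** Suppose Assumption III.1 holds, and the sensitivity depends on the record only through a known attribute with $G$ values. For $m$ as in Theorem IV.1, the excess loss is $O(\sqrt G\,\Lambda/B)$ in every dimension. If the attribute is a binary label, it is $O(\Lambda/B)$. ∎

## V. Extension to Non-Convex Models

Theorem II.4 does not use convexity. It covers full-batch gradient descent with clipping and Gaussian noise, on any model whose weights are stored with finite precision.

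**Theorem V.1.** Fix a Gaussian algorithm of precision $\eta$, and let $\delta\in(0,1/2]$. Suppose Assumption III.1 holds and
$$m\ge\mathrm{poly}(\eta,d,T,e^K,\ln|\Phi|,\ln|\mathcal Z|,1/\delta,1/f_0).$$
Then there is an IC and IR mechanism, with pure privacy guarantees, that pays at most
$$\frac12+\frac{4\eta}{\delta}\sqrt{2\ln(4e^K\eta/\delta)} .$$
Its output is within total variation distance $3\delta$ of the algorithm's output on $\lfloor m/2\rfloor$ iid records from $P$. ∎

For comparison, replacing each Gaussian by Laplace-type noise of the same magnitude and composing the rounds costs order $\eta\sqrt{dT}$.

## VI. Conclusion

Under adverse selection, a large market no longer makes learning free. The price is governed by the strength and complexity of the selection bias, and it stays bounded as the dimension of the model grows. A biased sample also allows pure privacy to be offered at nearly the price of Gaussian privacy.

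Three questions remain open. The first is whether these rates can be reached in polynomial time, since a direct implementation of Algorithm 1 is exponential. The second is to close the remaining logarithmic gap. The third is to treat sensitivities with unbounded support.

## VII. Omitted Proofs

Besides composition, post-processing and group privacy, we use three published results.

**(F1) Transportation inequality [24].** Let $\nu$ have a positive density on $\mathbb R$, and let $\xi\sim\nu$ be an increasing function of $g\sim N(0,1)$. Then $\frac12\mathbb E(\xi-g)^2\le \mathrm{KL}(\nu\,\|\,N(0,1))$.

**(F2) Exponential mechanism [25], [4].** If $|\ell|\le1$, sampling $w$ with weight $\exp(-bL_D(w)/2)$ is $(2b/n)$-DP. Among $N$ candidates, the expected loss exceeds the best by at most $2\ln N/b$. On $W$, with a convex 1-Lipschitz loss, $\mathbb E R_D(w)=O(d/b)$.

**(F3) Synthetic data [26].** Let $\mathcal F$ be a finite set of functions $\mathcal Z\to[-1,1]$, and let $\omega,\beta\in(0,1)$. Suppose
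$$n_0\ge C\omega^{-3}\big(\ln(2|\mathcal Z|)\ln(2|\mathcal F|)+\ln(1/\beta)\big).$$
There is a 1-DP algorithm that maps a multiset $D_0$ of $n_0$ records to a distribution $\hat Q$ such that $\max_{f\in\mathcal F}|\hat Q[f]-D_0[f]|\le\omega$ with probability at least $1-\beta$.

### A. Lemma II.3

*Proof.* All maxima are over plausible $D'$ with $h(D,D')\le u$. This is a finite set, and it contains $D$.

**Step 1: change of variables.** Write $g_t=(a_t-D[\phi_t])/\sigma$. The map $a\mapsto g$ is a bijection, and it carries $q(\cdot\mid D)$ to the standard Gaussian measure $\mathsf N$ on $\mathbb R^{dT}$. The query $\phi_t$ is a function of $g_{<t}$. So is
$$\Delta^{D'}_t(g)=\big(D'[\phi_t]-D[\phi_t]\big)/\sigma .$$
Computing the likelihood ratio $q(a\mid D')/q(a\mid D)$ shows that the integral in the lemma equals $\mathsf N[e^F]$, where
$$F(g)=\max_{D'}\Big\{\langle\Delta^{D'}(g),g\rangle-\tfrac12\|\Delta^{D'}(g)\|^2\Big\}.$$
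The shifts $\Delta^{D'}$ are bounded. Hence $F$ grows at most linearly, and all expectations below are finite.

**Step 2: a coupling that respects time.** Let $\nu$ be the probability measure proportional to $e^F\mathsf N$. Then
$$\ln\mathsf N[e^F]=\nu[F]-\mathrm{KL}(\nu\|\mathsf N).$$
Construct $\xi\sim\nu$ from $g\sim\mathsf N$ one scalar coordinate at a time, in the order of the rounds. Each coordinate of $\xi$ is the increasing function of the same coordinate of $g$ that gives it the correct conditional law. Thus $\xi_{<t}$ is a function of $g_{<t}$. By (F1) and the chain rule for relative entropy,
$$\tfrac12\mathbb E\|\xi-g\|^2\le\mathrm{KL}(\nu\|\mathsf N).$$
For every vector $\Delta$,
$$\langle\Delta,\xi\rangle-\tfrac12\|\Delta\|^2\le\langle\Delta,g\rangle+\tfrac12\|\xi-g\|^2 .$$
The last three displays give
$$\ln\mathsf N[e^F]\le\mathbb E\max_{D'}\langle\Delta^{D'}(\xi),g\rangle=\eta\,\mathbb E\max_{D'}\big(D'[M]-D[M]\big).\tag{3}$$
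Here $M(z)=T^{-1/2}\sum_t\langle\phi_t(z),g_t\rangle$, and $\phi_t$ is the query determined by $\xi_{<t}$.

Each $\phi_t$ is a function of $g_{<t}$, and $\|\phi_t(z)\|\le1$. Therefore $\mathbb E e^{sM(z)}\le e^{s^2/2}$ for every fixed $z$ and real $s$. Since $\lambda\ge1$,
$$\mathbb E(\pm M(z)-\lambda)_+\le\int_\lambda^\infty e^{-s^2/2}\,ds\le e^{-\lambda^2/2}.\tag{4}$$

**Step 3: plausibility.** Let $H$ be any function of the form $\sum_t\langle\phi_t(\cdot),v_t\rangle$. All its sets $\{H>s\}$ belong to $\mathcal A$. Integrating Definition II.2 over $s\in[s_0,\max H]$ gives, for every plausible $D'$ and real $s_0$,
$$D'[(H-s_0)_+]\le e^K\hat Q[(H-s_0)_+]+\tau(\max H-s_0)_+ .\tag{5}$$
The datasets $D$ and $D'$ differ in at most a fraction $u$ of the positions, so
$$D'[M]-D[M]\le2\lambda u+D'[(M-\lambda)_+]+D[(-M-\lambda)_+].$$
Apply (5) to $H=\pm M$ with $s_0=\lambda$, using $|M|\le\|g\|$. The resulting bound does not depend on $D'$. By (3), (4) and $\mathbb E\|g\|\le\sqrt{dT}$,
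$$\ln\mathsf N[e^F]\le2\eta\lambda u+2\eta\big(e^{K-\lambda^2/2}+\tau\sqrt{dT}\big)=2\eta\lambda u+\delta,$$
where the equality follows from (1). ∎

### B. Theorem II.4

*Proof.* Changing one record of $D$ changes each $h(D,D')$ by at most $1/n$. Thus $\bar q(a\mid D)$ and its integral each change by a factor of at most $e^{b/n}$. Whether the fixed transcript is returned does not depend on $D$. This proves privacy.

Now let $D$ be plausible and $2\eta\lambda\le\delta b$. Write $e^{-bh}=\int_h^\infty be^{-bu}du$. By Lemma II.3, for every $s\ge0$,
$$\int\max_{D'\in\mathcal D:\ h(D,D')\ge s}e^{-bh(D,D')}q(a\mid D')\,da\le\int_s^\infty be^{-bu}e^{\delta+\delta bu}du=\frac{e^{\delta}}{1-\delta}\,e^{-(1-\delta)bs}.\tag{6}$$
Let $Z=\int\bar q(a\mid D)\,da$.

(a) Taking $s=0$ gives $Z\le e^\delta/(1-\delta)$. Taking $D'=D$ gives $\bar q\ge q(\cdot\mid D)$. The total variation distance is therefore at most $1-1/Z\le2\delta$.

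(b) Taking $D'=D$ and using Markov's inequality gives $Z\ge1/2$. If $R(a,D)>2\alpha+4s$, then every $D'$ with $\chi(a,D')=1$ has $h(D,D')>s$. By (6) and $\delta\le1/2$,
$$\mathbb P\big(R(a,D)>2\alpha+4s\big)\le4\sqrt e\,e^{-bs/2}.$$
Integrating gives $\mathbb E R(a,D)\le2\alpha+32\sqrt e/b\le2\alpha+53/b$. ∎

### C. Auxiliary Lemma for Theorems IV.1 and V.1

**Lemma VII.1.** Let $\mathcal F$ be a finite set of functions bounded by $e^K$ in absolute value, and let $\omega,\beta\in(0,1)$. There is an $n_0$, polynomial in $e^K$, $1/\omega$, $\ln|\mathcal F|$, $\ln|\mathcal Z|$ and $\ln(1/\beta)$, with the following property. If $m\ge8n_0^2/f_0$, then with probability at least $1-\beta$, Steps 1 and 2 of Algorithm 2 give
$$|\hat Q[f]-Q_p[f]|\le\omega\quad\text{and}\quad|D[f]-P[f]|\le\omega\qquad\text{for all }f\in\mathcal F.\tag{7}$$
Suppose also that Assumption III.1 holds, that $\mathcal F$ contains the indicators of the sets in $\mathcal A$, and that $\omega\le\tau e^{-K}/2$. Then (7) implies that $D$ is plausible.

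*Proof.* The number of sellers in Step 1 with $c_i\le p$ is binomial, with mean at least $mf_0/(4n_0)\ge2n_0$. It is below $n_0$ with probability at most $e^{-n_0/4}$. Otherwise, given who accepts, the $n_0$ records are iid from $Q_p$. The records in $D$ are iid from $P$, and $n\ge n_0$. Now (7) follows from Hoeffding's inequality, a union bound, and (F3) applied to $e^{-K}\mathcal F$.

For the second claim, every $A\in\mathcal A$ satisfies
$$D(A)\le P(A)+\omega\le e^KQ_p(A)+\omega\le e^K\hat Q(A)+\tau.$$
∎

### D. Proof of Theorem IV.1

*Proof.* **Incentives, budget and privacy.** No offer depends on the report of the seller who receives it. A truthful seller accepts exactly when her cost is at most zero, which gives IC and IR. The total payment is at most $1/2+B/2\le B$. Records bought in Step 1 affect the output only through $\hat Q$. For fixed $\hat Q$, the dataset $D$ is used at most six times, each at level $2b/n$, for a total of $B/(2n)$.

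**Parameters.** Subtracting $\ell(0;z)$ from the loss, we may assume $|\ell|\le1$. Let $W_0\subset W$ be a $(1/B)$-net of size at most $(3B)^d$. Let $\Phi=\{\nabla\ell(w;\cdot):w\in W_0\}$, where $\nabla\ell$ is a fixed choice of subgradient of norm at most one. The Gaussian algorithms use
$$\delta=\tfrac12,\qquad\sigma=1,\qquad\eta=\big\lfloor B/(240\sqrt\Lambda)\big\rfloor,\qquad T=\eta^2.$$
If $\eta=0$, omit candidates 3–5 and all references to $\mathcal A$ and $\tau$. The bounds claimed for these candidates are then trivial, since excess losses never exceed 2. If $\eta\ge1$, then $\lambda\le2.5\sqrt\Lambda$. Hence $b\ge4\eta\lambda$, as Theorem II.4 requires.

Let $\mathcal F$ contain the indicators of the sets in $\mathcal A$. Let it also contain $r\,\ell(w;\cdot)$ and the coordinates of $r\,\nabla\ell(w;\cdot)$, for all $w\in W_0$ and $r\in\mathcal S\cup\{1\}$. (If $k\ge d$, only $r=1$ is used.) Apply Lemma VII.1 with
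$$\omega=\min\{\tau e^{-K}/2,\ 1/(2B\sqrt d)\},\qquad\beta=1/(2B).$$
By (2), the required $m$ is polynomial as stated. Failure of (7) contributes at most $1/B$ to the excess loss.

Fix $\hat Q$ and $D$ that satisfy (7). Then $D$ is plausible and $\sup_W|L_D-L_P|\le3/B$. By (F2), Step 4 adds $O(1/B)$ to the loss of the best candidate. It is therefore enough to show that the five candidates have $\mathbb E R_D$ of order at most
$$\frac dB,\qquad\frac kB,\qquad\frac{\sqrt{d\Lambda}}B,\qquad\frac{\sqrt{k\Lambda}}B,\qquad\sqrt{\frac\Lambda B},\tag{8}$$
respectively. The minimum of these five numbers and 1 equals $\sqrt{d_*\min\{d_*,\Lambda\}}/B$, which is at least $1/B$.

If the list is used, let $r^*\in\mathcal S$ approximate $r_p$ as in Assumption III.2. By (7), for all $w\in W_0$ and $\phi\in\Phi$,
$$|\hat Q[r^*\ell(w;\cdot)]-L_D(w)|\le2/B,\qquad\|\hat Q[r^*\phi]-D[\phi]\|\le2/B.\tag{9}$$

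**Candidates 1 and 2.** The first bound in (8) is (F2). For the second, take the minimizers over $W_0$. By (9), the minimizer for $r^*$ has $R_D\le5/B$. Selection adds at most $2k/b$.

**Gradient descent.** Candidates 3–5 share one scheme. Start at $w_1=0$. In round $t$, let $\tilde w_t$ be a nearest point of $W_0$ to $w_t$, and query $\phi_t=\nabla\ell(\tilde w_t;\cdot)$. Form an estimate $v_t$ of $D[\phi_t]$, and let $w_{t+1}$ be the projection of $w_t-sv_t$ onto $W$. Output the average $\bar w$ of the points $\tilde w_t$.

Let $w^*$ minimize $L_D$. Convexity, and the usual telescoping of $\|w_t-w^*\|^2$, give
$$R_D(\bar w)\le\frac1B+\frac1T\sum_t\langle D[\phi_t],w_t-w^*\rangle,\qquad\sum_t\langle v_t,w_t-w^*\rangle\le\frac1{2s}+\frac s2\sum_t\|v_t\|^2.\tag{10}$$
For each choice of $v_t$ we prove $\mathbb E R_D(\bar w)\le\alpha$, with an explicit $\alpha$ that does not depend on $D$. The candidate is obtained from Algorithm 1 with the filter of Theorem II.4(b), where $R(a,D')=R_{D'}(\bar w(a))$. This function satisfies the required Lipschitz condition because $|\ell|\le1$. The candidate therefore has $\mathbb E R_D\le2\alpha+53/b$.

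**Candidate 3.** Take $v_t=a_t$ and $s=1/(\eta\sqrt{1+d})$. The estimate is conditionally unbiased, and $\mathbb E\|v_t\|^2\le1+d$. By (10) we may take
$$\alpha=\frac1B+\frac{\sqrt{1+d}}{\eta}=O\Big(\frac{\sqrt{d\Lambda}}B\Big).$$

For the last two candidates, $v_t$ is a function of $a_{<t}$ with $\|v_t\|\le1$, and $s=1/\eta$. Put
$$e_t=D[\phi_t]-v_t,\qquad V=\frac1T\sum_t\mathbb E\|e_t\|^2.$$
Then (10) and the Cauchy–Schwarz inequality give
$$\mathbb E R_D(\bar w)\le\frac1B+\frac1\eta+2\sqrt V.\tag{11}$$

**Candidate 4.** For $r\in\mathcal S$, let $v^r_t$ be the projection of $\hat Q[r\phi_t]$ onto the unit ball. Set
$$\pi_t(r)\propto\exp\Big(-\tfrac14\sum_{i<t}\|a_i-v_i^r\|^2\Big),\qquad v_t=\sum_r\pi_t(r)v_t^r .$$
For the analysis, write $e_t^r=D[\phi_t]-v_t^r$, so that $a_t-v_t^r=e_t^r+g_t$. Define
$$Z_t=\frac1{|\mathcal S|}\sum_r\exp\Big(-\sum_{i\le t}\big(\tfrac14\|e_i^r\|^2+\tfrac12\langle e_i^r,g_i\rangle\big)\Big),\qquad Z_0=1 .$$
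Since $\|e_t^r\|\le2$,
$$\mathbb E\Big[\frac{Z_t}{Z_{t-1}}\,\Big|\,g_{<t}\Big]=\sum_r\pi_t(r)e^{-\|e^r_t\|^2/8}\le1-\frac1{16}\sum_r\pi_t(r)\|e_t^r\|^2\le1-\frac{\|e_t\|^2}{16}.$$
Jensen's inequality gives $\mathbb E\ln Z_T\le-TV/16$. Keeping only the term $r^*$ and using (9) gives $\mathbb E\ln Z_T\ge-k-T/B^2$. Hence
$$V\le\frac{16k}{\eta^2}+\frac{16}{B^2},$$
and (11) gives $\alpha=O(\sqrt{k\Lambda}/B)$.

**Candidate 5.** Let $\zeta=\sqrt K/\eta$ and $H_0=0$. Set
$$H_t(z)=\sum_{i\le t}\langle\phi_i(z),a_i-v_i\rangle,\qquad P_t\propto e^{\zeta H_{t-1}}\hat Q,\qquad v_t=P_t[\phi_t].$$
Here $a_t-v_t=e_t+g_t$. We average over $g_t$ inside the logarithm by Jensen's inequality. We then apply Hoeffding's lemma to $\langle\phi_t,e_t\rangle\in[-2,2]$:
$$\mathbb E\big[\ln P_t[e^{\zeta\langle\phi_t,e_t+g_t\rangle}]\,\big|\,g_{<t}\big]\le\tfrac12\zeta^2+\ln P_t[e^{\zeta\langle\phi_t,e_t\rangle}]\le\zeta\langle v_t,e_t\rangle+\tfrac52\zeta^2 .$$
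The logarithms on the left telescope. With $H=H_T$, we obtain
$$\frac1\zeta\,\mathbb E\ln\hat Q[e^{\zeta H}]\le\sum_t\mathbb E\langle v_t,e_t\rangle+\tfrac52\zeta T.\tag{12}$$

Let $s_0=(K+\ln\hat Q[e^{\zeta H}])/\zeta$, which is at least $\min H$. Since $x_+\le e^{\zeta x}/\zeta$, we have $e^K\hat Q[(H-s_0)_+]\le1/\zeta$. Apply (5) to the plausible dataset $D$:
$$D[H]\le s_0+\frac1\zeta+2\tau\sum_t\|e_t+g_t\|.$$
Also $\mathbb E D[H]=\sum_t\mathbb E\langle D[\phi_t],e_t\rangle$. Taking expectations and using (12),
$$V\le\frac{K+1}{\zeta T}+\frac52\zeta+2\tau(2+\sqrt d)\le\frac{6\sqrt K}{\eta},$$
where we used $\tau=1/(8\eta^2\sqrt d)$. Now (11) gives $\alpha=O\big((\sqrt K/\eta)^{1/2}\big)=O(\sqrt{\Lambda/B})$. This proves (8). ∎

### E. Proof of Theorem IV.2

*Proof.* **The instances.** Let $j$ be the largest power of two with $j\le d_*$. Let $\kappa$ be the largest power of two with $\kappa\le\min\{j,K\}$. Set $\theta=j/(400B)$.

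The logistic loss depends only on $yx$, so we describe a record by this vector and call it $z$. Let $U$ be uniform on $\{\pm1/\sqrt j\}^j\subset\mathbb R^d$. Split the $j$ coordinates into $\kappa$ equal blocks. For $s\in\{\pm1\}^j$, put $\hat s=s/\sqrt j$. For each block $I$, put $S_I=\sqrt j\sum_{i\in I}s_iz_i$. Let $U_s$ have density
$$\prod_I(1+\operatorname{sgn}S_I)\le2^\kappa$$
with respect to $U$, where $\operatorname{sgn}0=0$.

Under $U_s$ the blocks are independent, and each $S_I^2$ still has mean $j/\kappa$. By symmetry and Khintchine's inequality,
$$U_s[z]=\rho\hat s,\qquad\rho=\frac\kappa j\,U[\,|S_I|\,]\in\Big[\sqrt{\frac{\kappa}{2j}},\,1\Big].$$
Moreover, $U[\langle\hat s,z\rangle^2]=1/j\le2\rho^2$ and $U_s[\langle\hat s,z\rangle^2]\le1/j+\rho^2\le3\rho^2$.

In instance $s$, sensitivities are uniform on $[0,1]$. A seller with $c\le1/2$ has a record from $Q=(1-\theta)\delta_0+\theta U$, where $\delta_0$ is the point mass at zero. A seller with $c>1/2$ has a record from $(1-\theta)\delta_0+\theta U_s$. Let $P_s$ be the resulting marginal.

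For $p\le1/2$ we have $Q_p=Q$ and $r_p=dP_s/dQ\le2^\kappa\le e^K$. These functions form a list of size at most $2^j\le e^k$. Both assumptions therefore hold.

**The model says little about $s$.** Let $\mathsf M_s$ be the law of $\hat w$ in instance $s$. Let $\mathsf M_0$ be its law when all records come from $Q$, independently of the sensitivities.

Given the sensitivities, couple the two datasets so that records with $c_i\le1/2$ agree, and each other record differs with probability at most $\theta$. Group privacy and joint convexity of relative entropy give
$$\mathrm{KL}(\mathsf M_s\|\mathsf M_0)\le\theta\,\mathbb E\sum_{i:\,c_i>1/2}\epsilon_i\le2\theta\,\mathbb E\sum_ic_i\epsilon_i\le2\theta B.$$
The last step uses IR and the budget.

Draw $s$ uniformly. For fixed $w\in W$ and $\zeta>0$, we have $\mathbb E_se^{\zeta\langle w,\hat s\rangle}\le e^{\zeta^2/(2j)}$. The Donsker–Varadhan inequality then gives
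$$\zeta\,\mathbb E\langle\hat w,\hat s\rangle\le2\theta B+\frac{\zeta^2}{2j}.$$
Optimizing over $\zeta$,
$$\mathbb E\langle\hat w,\hat s\rangle\le2\sqrt{\theta B/j}=0.1 .\tag{13}$$

**Excess loss.** For all real $u$,
$$-\frac u2\le\ln(1+e^{-u})-\ln2\le-\frac u2+\frac{u^2}8 .$$
The mean of $P_s$ is $\theta\rho\hat s/2$, and $P_s[\langle\hat s,z\rangle^2]\le2.5\,\theta\rho^2$. Therefore
$$L_{P_s}(0.4\,\hat s)-\ln2\le\theta(-0.1\rho+0.05\rho^2)\le-0.05\,\theta\rho .$$
On the other hand, (13) gives $\mathbb E L_{P_s}(\hat w)-\ln2\ge-0.025\,\theta\rho$. So for some $s$, the expected excess loss is at least
$$\frac{\theta\rho}{40}\ge\frac{\sqrt{j\kappa/2}}{16000\,B}.$$
Since $j\ge d_*/2$ and $\kappa\ge\min\{d_*,K\}/2$, the first claim follows.

**Linear loss.** Take $\ell(w;z)=-\langle w,z\rangle$. Give cheap sellers the distribution $U$, and the others $(1-\theta)U+\theta U_s$. Now let $\kappa$ be the largest power of two with $\kappa\le\min\{j,K+\ln(1/\theta)\}$. Then
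$$r_p\le1+\theta2^{\kappa-1}\le1+e^K/2\le e^K .$$
Inequality (13) is unchanged, so the average excess loss is at least $0.45\,\theta\rho$. Since $1/\theta\ge B/d_*$, the second claim follows. ∎

### F. Proofs of Corollary IV.3 and Theorem V.1

*Proof of Corollary IV.3.* Each $r_p$ is a function of the attribute. Let $\mathcal S$ contain all functions of the attribute whose values are multiples of $1/B$ in $[0,e^K]$. Assumption III.2 holds with $k=G\ln(1+Be^K)\le2G\Lambda$. Theorem IV.1 gives excess loss $O(\sqrt{k\Lambda}/B)=O(\sqrt G\,\Lambda/B)$. ∎

*Proof of Theorem V.1.* Run Step 1 of Algorithm 2, where $\mathcal F$ consists of the indicators of the sets in $\mathcal A$, $\omega=\tau e^{-K}/2$ and $\beta=\delta$. Let $b=2\eta\lambda/\delta$. Offer each remaining seller the level $2b/n$ for the payment $2b/n$, and run Algorithm 1 with $\chi\equiv1$.

IC, IR and privacy follow as in Section VII-D, and the total payment is at most $1/2+2b$. By Lemma VII.1, $D$ is plausible with probability at least $1-\delta$. On that event Theorem II.4(a) applies, so the total variation distance is at most $3\delta$. ∎
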